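# The Critical Radius for Convexity of Wasserstein Chance Constraints with Log-Concave Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Jiang proved that a two-sided chance constraint with risk level $\epsilon<1/2$ is convex over every Wasserstein ball with a Gaussian center and the Mahalanobis norm. Keeping this norm, we determine how far their theorem extends to log-concave centers. It fails for a centrally symmetric center in the plane, but holds again above a critical radius. For centrally symmetric log-concave centers, this radius is $(\beta_*/\sqrt2+o(1))\epsilon$ as $\epsilon\to0$, with an explicit constant $\beta_*\approx0.719$. For individual constraints and arbitrary log-concave centers, it is $(\beta_*+o(1))\epsilon$. We also treat joint constraints whose rows are linear images of the decision with condition number at most $\kappa$. For small $\epsilon$, their critical radius has order exactly $\kappa^2\epsilon$. By the recently proved Kannan–Lovász–Simonovits conjecture, this holds uniformly in the dimension and the number of rows.

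## I. Introduction

A distributionally robust chance constraint asks that uncertain inequalities hold with high probability under every plausible distribution. We study the feasible region
$$
\mathcal Z:=\Big\{(x,b)\in\mathbb R^n\times\mathbb R^q:\ \inf_{\mathbb Q\in\mathcal P}\mathbb Q\big[(A_ix)^\top\xi\le b_i,\ \forall i\in[q]\big]\ge1-\epsilon\Big\},
$$
where $\mathcal P$ consists of the distributions on $\mathbb R^m$ within 1-Wasserstein distance $\delta$ of a center $\mathbb P$. The transport cost is the Mahalanobis norm $|\Sigma^{-1/2}(\cdot)|$, where $\Sigma\succ0$ is the covariance of $\mathbb P$. The constraint is *individual* if $q=1$ and $A_1=I$, and *two-sided* if $q=2$ and $A_1=-A_2=I$.

Without ambiguity, and for $\epsilon<1/2$, the individual constraint is convex under every centrally symmetric log-concave distribution [3], [4]. The two-sided constraint is convex under a Gaussian distribution [5].

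With ambiguity, an empirical center leads to mixed-integer formulations [6], [7]. Shen and Jiang obtained convexity from continuous centers. When the coefficients of $\xi$ do not depend on the decision, any log-concave center suffices [2]. When they do, as in the two-sided constraints of optimal power flow [1], the arguments need a Gaussian or elliptical center, so that all standardized projections have the same law. Log-concave models of forecast errors are mentioned in [1], which raises the question whether ellipticity can be dropped.

The answer depends on $\delta/\epsilon$. Call the supremum of the radii at which convexity fails within a class of instances its *critical radius*. Our contributions are as follows.

1. We construct planar log-concave centers for which $\mathcal Z$ is nonconvex. The center may be symmetric, so ambiguity can destroy the convexity of an individual constraint.
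2. We prove that these examples are asymptotically extremal, including the constant. As $\epsilon\to0$, the critical radius is about $0.508\,\epsilon$ for two-sided constraints with symmetric log-concave centers, and about $0.719\,\epsilon$ for individual constraints with arbitrary log-concave centers.
3. For arbitrary log-concave centers and matrices $\Sigma^{1/2}A_i$ of condition number at most $\kappa$, we prove upper and lower bounds of order $\kappa^2\epsilon$. The upper bound holds for all $\epsilon<1/2$. The lower bound holds when $\epsilon$ is small or $\kappa$ is large.

The third result uses Klartag's needle decomposition [8]. The Kannan–Lovász–Simonovits (KLS) theorem [9] is needed only for uniformity in $q$. For two-sided constraints with nonsymmetric centers, we obtain the order $\epsilon$ but not the constant.

Section II gives a convexity test. Section III treats individual and two-sided constraints, and Section IV treats joint constraints.

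*Notation.* $|\cdot|$ is the Euclidean norm and $\mathbb E[\varphi;B]:=\mathbb E[\varphi\mathbf 1_B]$. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. A Convexity Test for $\mathcal Z$

An affine change of $\xi$ and a linear change of $(x,b)$ give the following normalization. They preserve the individual and two-sided forms.

**Assumption 1.** We have $\epsilon\in(0,1/2)$, $\delta>0$ and $n\ge2$. The center is log-concave and isotropic (mean $0$, covariance $I$), and the norm is Euclidean. Each $A_i$ is injective, and the ratio of its extreme singular values is at most $\kappa$.

For $x\neq0$, let
$$
Y_i:=\frac{(A_ix)^\top\xi-b_i}{|A_ix|},\qquad Y:=\max_iY_i .
$$
By Proposition 1 in [2], $(x,b)\in\mathcal Z$ if and only if
$$
H(x,b):=\int_0^\infty\big(\epsilon-\mathbb P[Y>-t]\big)^+dt\ \ge\ \delta. \tag{1}
$$
Equivalently, $\min_{s\ge0}h(x,b,s)\le0$, where
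$$
h(x,b,s):=\delta-\epsilon s+\mathbb E\big[(Y+s)^+-Y^+\big].
$$

The map $r\mapsto H(x,b+r\mathbf 1)$ is continuous and strictly increasing where positive. Let $R(x,b)$ be the unique $r$ at which it equals $\delta$. Monotonicity in $b$ gives $R(x,b)=-\min_ib_i+O(|x|)$. So $R$ extends to a continuous, positively homogeneous function with $\mathcal Z=\{R\le0\}$. Since $n\ge2$, convexity of $\mathcal Z$ follows if $R$ is convex on all segments avoiding $x=0$.

Almost sure convergence of $Y$ implies convergence of $H$, and hence of $R$. To prove convexity we may therefore smooth the problem. In particular, we may replace $\xi$ by $(\xi+\eta G)/\sqrt{1+\eta^2}$, with $G$ an independent standard Gaussian. The density is then positive and smooth, with rapidly decaying derivatives.

Call $(x,b,s)$ *active* if $x\ne0$, $s>0$ and $h=\partial_sh=0$. Dots denote derivatives along a line with direction $(v,\dot b,\theta)$, and $e:=\dot Y$.

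**Lemma 1.** *Suppose that $h$ is smooth near active points, where it satisfies $\partial_s^2h>0$ and $\mathbf 1^\top\nabla_bh<0$. Suppose also that $\ddot h\ge0$ at active points whenever $x,v$ are orthonormal and $\dot h=0$. Then $R$ is convex on segments avoiding $x=0$.*

*Proof.* By the implicit function theorem, $R$ and the minimizing $s$ are smooth in $(x,b)$. Differentiating $h(x,b+R\mathbf 1,s)=0$ twice along a line gives $\dot h=0$ and $\ddot h+R''\,\mathbf 1^\top\nabla_bh=0$, where the dots refer to the tangent direction. By homogeneity, we may take $|x|=1$, and the Hessian of $R$ annihilates $(x,b)$. So we may take $v\perp x$, and then $|v|=1$ by scaling and continuity. ∎

## III. Exact Threshold for Individual and Two-Sided Constraints

We treat two settings together:

- **(I)** individual constraints with arbitrary log-concave centers, for which we set $\lambda_*:=1$;
- **(S)** two-sided constraints with centrally symmetric log-concave centers, for which we set $\lambda_*:=\sqrt2$.

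For $k>0$, let
$$
N(k):=k-1+e^{-k},\qquad u(k):=\frac{N(k)}{1-e^{-k}} .
$$
The inequality $\sinh k\ge k$ gives $e^k-1\ge2u(k)$. Hence $u'=1-u/(e^k-1)\ge1/2$, and $u$ is a bijection of $(0,\infty)$. Define $\chi$ by $\chi(u(k))=e^k-1$. Then
$$
\chi(u)\ge2u,\qquad \chi'\cdot(1-u/\chi)=1+\chi. \tag{2}
$$
Our constant is
$$
\beta_*:=\max_{u>0}\Big(\frac{u^3}{u+\chi(u)}\Big)^{1/2}\approx0.719. \tag{3}
$$
The proofs use only the numerical bound $\beta_*>0.718$, obtained at $k=3.75$.

### A. A nonconvex example

**Proposition 1.** *In either setting, fix $\beta\in(0,\beta_*/\lambda_*)$. For all sufficiently small $\epsilon$, there is a planar center for which $\mathcal Z$ is nonconvex at $\delta=\beta\epsilon$.*

*Proof.* First, we choose parameters. Let $u(k_0)$ attain the maximum in (3). For $T\ge k_0$, define $k(p)$ by
$$
N(k(p))=\lambda_*\beta(1-e^{-T})\sqrt{1+p^2}. \tag{4}
$$
Differentiating twice shows that $k''(p)<0$ if and only if
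$$
p^2>\frac{N'(k)^2}{N(k)N''(k)}=\frac{\chi(u(k))}{u(k)}. \tag{5}
$$
For $T=k_0$, the positive solution of $k(p)=k_0$ satisfies $1+p^2=u(k_0)^2/(\lambda_*\beta)^2$, so (5) holds by (3). Fix $T$ slightly larger than $k_0$. There is then an interval $[p_-,p_+]$ on which $k(p)<T$ and $k$ is strictly concave.

Second, we define the center. In setting (S), its density is proportional to $e^{-\lambda_*|\xi_1|}$ on the hexagon
$$
|\xi_1|\le L,\qquad |\xi_2|\le\sqrt3\Big(1-\frac{|\xi_1|}{L+\sqrt L}\Big).
$$
In setting (I), we also impose $\xi_1\ge0$. These densities are log-concave, and their covariances $\Sigma_L$ tend to $I$ as $L\to\infty$. We keep these coordinates and use the Mahalanobis norm. Put $z:=L-T/\lambda_*$, and choose $L=L(\epsilon)\to\infty$ so that $\mathbb P[\xi_1>z]=\epsilon$.

Third, let $x=(1,p)$ and fix $r\in\mathbb R$. The event $x^\top\xi>z+r$ forces $\xi_1=L-O(1)$, where the support has half-width $(1+o(1))\sqrt{3/L}$. Hence
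$$
\frac1\epsilon\,\mathbb P[x^\top\xi>z+r]\ \longrightarrow\ \frac{(e^{-\lambda_*r}-e^{-T})^+}{1-e^{-T}} .
$$
By (1), the individual constraint with $b=z+r$ holds exactly when
$$
\int_{-\infty}^r\Big(1-\frac1\epsilon\mathbb P[x^\top\xi>z+r']\Big)^+dr'\ge\beta\,|\Sigma_L^{1/2}x| .
$$
For $p\in[p_-,p_+]$, (4) shows that the least feasible $b$ is $z+k(p)/\lambda_*+o(1)$. So for small $\epsilon$, the boundary points at $p_-$ and $p_+$ have an infeasible midpoint.

Finally, the support is bounded, so a sufficiently distant second side changes $H$ at none of these three points. This gives the two-sided example. ∎

### B. Extremality of exponential tails

The example has the slowest tail decay that isotropy permits, as the next lemma shows. We use the standard fact that an isotropic log-concave density in the plane is at most $C$ everywhere, and at least $c$ on the centered disc of radius $c$ [10].

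**Lemma 2.** *Let $f$ be such a density, even in setting (S). For each $\lambda\in(0,\lambda_*)$, we have $f(\xi)\le C_\lambda e^{-\lambda|\xi|}$, with $C_\lambda$ independent of $f$.*

*Proof.* Let $X$ be the marginal in a unit direction and $\Lambda(\lambda):=\log\mathbb Ee^{\lambda X}$. A log-concave variable has skewness at most $2$ [11]. Applied to exponential tilts, this gives $\Lambda'''\le2(\Lambda'')^{3/2}$, so $\Lambda''(\lambda)\le(1-\lambda)^{-2}$ on $[0,1)$. In setting (S), $|X|$ has a log-concave tail, so $(\mathbb E|X|^j/j!)^{1/j}$ is nonincreasing [12]. Thus $\mathbb E|X|^j\le j!\,2^{-j/2}$ for $j\ge2$.

In both settings, therefore, $\mathbb Ee^{\lambda X}\le C_\lambda$. By log-concavity, $f\ge c\sqrt{f(\xi)}$ on a disc of radius $c$ about $\xi/2$. Taking the direction $\xi/|\xi|$ gives $\sqrt{f(\xi)}\,e^{\lambda|\xi|/2}\le C_\lambda$. ∎

**Lemma 3.** *Let $\rho>0$ be smooth on $[0,s]$, with $\rho'\le-\lambda\rho$ for some $\lambda>0$. Put $F(r):=\int_0^r\rho$, $\delta:=\int_0^sF$ and $u:=\lambda\delta/F(s)$. Then*
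$$
B:=2+\frac\lambda\delta\int_0^s\frac{F^2}{\rho}\ \ge\ \frac{\chi(u)}u .
$$

*Proof.* Rescale so that $\lambda=1$. Let $M:=F/\rho$ and $U(r):=F(r)^{-1}\int_0^rF$. Both tend to $0$ at the origin, $M'\ge1+M$, and $U'=1-U/M$. Evaluate $\chi$ and $\chi'$ at $U$. By (2),
$$
\frac{d}{dr}(M-\chi)\ge(M-\chi)+\chi'\,U\Big(\frac1M-\frac1\chi\Big).
$$
So $e^{-r}(M-\chi)$ is nondecreasing wherever it is negative, which forces $M\ge\chi$. Using (2) again,
$$
\frac d{dr}\Big[\int_0^r\Big(2F+\frac{F^2}\rho\Big)-F\chi\Big]=\rho\,(M-\chi)(M+\chi+2-\chi')\ge0,
$$
because $\chi'\le2(1+\chi)$. Integration gives $B\delta\ge F(s)\chi(u)$. ∎

### C. The critical radius

**Theorem 1.** *Under Assumption 1, in either setting, the critical radius over all dimensions and centers is $(\beta_*/\lambda_*+o(1))\,\epsilon$ as $\epsilon\to0$.*

*Proof.* Proposition 1 gives the lower bound. For the upper bound, fix $\beta>\beta_*/\lambda_*$, so that $\beta>1/2$. Fix also a small $\eta>0$, depending only on $\beta$.

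At an active point, $\mathbb P[Y>-s]=\epsilon$, so the half-spaces $\{Y_i\ge-s\}$ are disjoint. Nearby, $h$ splits into one term per row, and it has the regularity required in Lemma 1. If the theorem fails, then for some such $\beta$ there is a sequence of smooth instances and active points with
$$
\epsilon\to0,\qquad\delta\ge\beta\epsilon,\qquad\dot h=0,\qquad\ddot h<0 .
$$

*Step 1: the second derivative.* Let $f(t,y)$ be the density of $(x^\top\xi,v^\top\xi)$. It is isotropic and log-concave. In setting (S) it is also the density of $-(x^\top\xi,v^\top\xi)$. Thus each row is described by $f$, with $Y_i=t-b_i$, $\dot Y_i=y-\dot b_i$ and $\ddot Y_i=-Y_i$.

Put $t_i:=b_i-s$, with $t_1\le t_2$ if there are two rows. Since $\mathbb P[t>t_1]\le\epsilon$, eventually $t_1\ge c$. Define $\alpha$ by $\mathbb E[y\mid t=t_1]=\alpha t_1$.

For $r\in[0,s]$, let $\rho(r)$ be the density of $Y+s$, and put
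$$
F(r):=\int_0^r\rho,\quad \mu(r):=\mathbb E[e\mid Y+s=r]-\alpha r,\quad V(r):=\rho(r)\operatorname{Var}[e\mid Y+s=r].
$$
At an active point, $\delta=\int_0^s(s-r)\rho=\int_0^sF$. Hence $\bar s:=\delta/F(s)$ satisfies $\beta\le\bar s\le s$. Let $\bar\mu$ be the $\rho$-weighted average of $\mu$ on $[0,s]$. The condition $\dot h=0$ reads $\bar\mu+\alpha(s-\bar s)=0$.

Direct differentiation gives
$$
\ddot h=\rho(0)\,\mathbb E[(e+\theta)^2\mid Y=-s]-\rho(s)\,\mathbb E[e^2\mid Y=0]+\delta .
$$
With $X:=\mathbb E[e\mid Y=0]=\mu(s)-\bar\mu+\alpha\bar s$, the assumption $\ddot h<0$ yields
$$
V(0)+\delta<W:=V(s)+\rho(s)X^2. \tag{6}
$$

*Step 2: decay of second moments.* Let
$$
L(t):=\log\frac{f(0,0)}{\max_yf(t,y)},\qquad G_a(t):=\int(y-\alpha t-a)^2f(t,y)\,dy .
$$
The function $L$ is convex, $L(0)\le0$ and $L\ge-C$. In particular, $(L(t)-K)/t$ is nondecreasing on $t>0$ for every $K\ge0$.

A log-concave function on the line is, at its barycenter, at least $\exp(-1)$ times its maximum [13]. Lemma 2 at $(t_1,\alpha t_1)$ therefore gives
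$$
L(t_1)\ge\lambda' t_1\sqrt{1+\alpha^2}-C_{\lambda'}\qquad\text{for all }\lambda'\in(0,\lambda_*). \tag{7}
$$

Pass to a subsequence on which $L(t_1)$ is bounded or tends to infinity. In both cases $L(t_1+\frac14)\to\infty$. In the second case, this follows from monotonicity. In the first, $t_1$ is bounded by (7). If $f$ stayed bounded below at a point of the line $t=t_1+\frac14$, interpolation with the disc about the origin would keep $\mathbb P[t>t_1]$ bounded below, which is impossible.

Log-concavity gives $t\partial_tf+y\partial_yf\le-L(t)f$, and the same holds after the shear $y\mapsto y-\alpha t$. In the sheared coordinates, multiply by $(y-a)^2$, integrate by parts, and use $2y(y-a)\le y^2+(y-a)^2$. This gives
$$
tG_a'\le(2-L)G_a+G_0. \tag{8}
$$
Define
$$
\Gamma_a(r):=\sum_i\big(G_{a+\dot b_i-\alpha t_i}+\eta G_0\big)(t_i+r)=\rho(r)(\mu(r)-a)^2+w(r),
$$
where $w(r)=V(r)+\eta\sum_iG_0(t_i+r)$. By (8), for every $a$,
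$$
\Gamma_a'(r)\le-\lambda(r)\Gamma_a(r),\qquad\lambda(r):=\frac{L(t_1+r)-3-1/\eta}{t_1+r}. \tag{9}
$$
The rate $\lambda(r)$ is nondecreasing, and letting $a\to\infty$ gives $\rho'\le-\lambda(r)\rho$.

By the choice of $\alpha$, we have $G_0(t_1)=\min_aG_a(t_1)\le V(0)$. By (8), the logarithmic derivative of $G_0$ is at most $C$ on $[t_1,t_1+\frac14]$ and is negative afterwards. Hence
$$
w(0)\le(1+C\eta)V(0). \tag{10}
$$

*Step 3: a rough bound.* Let $k:=\int_0^s\lambda(r)\,dr$. Since $w=\min_a\Gamma_a$, applying (9) on $[r,s]$ and on $[0,r]$ gives $\Gamma_{\mu(r)}(s)\le\exp(-k)w(0)$. By convexity in $a$, the same bound holds for $\Gamma_{\bar\mu}(s)$. The triangle inequality now gives
$$
\sqrt W\le\exp(-k/2)\sqrt{w(0)}+|\alpha|\,\bar s\sqrt{\rho(s)}. \tag{11}
$$

Suppose that $L(t_1)$ is bounded. Then $\alpha$ is bounded by (7), $\lambda(0)$ is bounded below, and $\lambda(\frac14)\to\infty$. Since $s>1/2$, we get $k\to\infty$. Integrating $\rho$ over $[s/2,3s/4]$ gives $s\rho(s)=o(F(s))$, so $\bar s^2\rho(s)=o(\delta)$. Then (10) and (11) contradict (6).

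Therefore $L(t_1)\to\infty$. By (7), the constant $\lambda:=\lambda(0)$ satisfies
$$
\lambda\ge(\lambda_*-o(1))\sqrt{1+\alpha^2}. \tag{12}
$$
Eventually $k\ge0.4$. Moreover, $\rho(s)\le\lambda F(s)/(\exp(\lambda s)-1)$, so
$$
\alpha^2\bar s^2\rho(s)\le\frac{C\delta\lambda^3s}{\exp(\lambda s)-1}\le C\delta .
$$
For small $\eta$, (6), (10) and (11) imply $V(0)\le C\delta$. Consequently,
$$
w(0)\le V(0)+C\eta\delta. \tag{13}
$$

*Step 4: the sharp bound.* Writing $z=\mu(r)-a$ in (9) and dropping $\lambda w\ge0$ gives
$$
-w'\ge2\rho\mu'z+(\rho'+\lambda\rho)z^2\qquad\text{for all }z\in\mathbb R .
$$
Take $z=jF/\rho$, with $j:=\rho(s)X/F(s)$. With $B$ as in Lemma 3, integration by parts gives
$$
\int_0^s\mu'F=F(s)X-\alpha\delta,\qquad\int_0^s(\rho'+\lambda\rho)\frac{F^2}{\rho^2}=B\delta-\frac{F(s)^2}{\rho(s)} .
$$
Hence
$$
w(0)-w(s)\ge\rho(s)X^2+(Bj^2-2\alpha j)\delta\ge\rho(s)X^2-\alpha^2\delta/B .
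$$
Together with (6), (13) and $V(s)\le w(s)$, this yields $1<\alpha^2/B+C\eta$.

Now fix $\vartheta$ with $1<\vartheta<(\lambda_*\beta/\beta_*)^2$. By Lemma 3, (3) and (12), eventually
$$
1+B\ge(\lambda\bar s/\beta_*)^2\ge\vartheta(1+\alpha^2).
$$
Thus $\alpha^2/B\le1/\vartheta$, a contradiction if $\eta$ was chosen small enough. ∎

The case study in [1] reaches its reliability target at $\delta/\epsilon=1$, which exceeds both constants. Theorem 1 is asymptotic, however, and does not certify a particular value of $\epsilon$.

## IV. Tight Bounds for Joint Constraints

We now allow any number of rows and any $\epsilon<1/2$, and we drop symmetry.

### A. A nonconvex example with two rows

**Proposition 2.** *For each $\kappa\ge400$, there is a symmetric planar log-concave center, with two rows of condition number $\kappa$, such that $\mathcal Z$ is nonconvex for all $\epsilon\in(0,1/2)$ and $0<\delta\le\kappa^2\epsilon/200$.*

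*Proof.* Let $\xi_1$ have density $e^{-|r|}/2$, and let $\xi_2$ be independent and uniform on $[-\sqrt6,\sqrt6]$. The covariance is $2I$, so we may use (1) with the Euclidean norm and radius $\sqrt2\delta$. Take
$$
A_1x=(x_1,\ x_2/\kappa),\qquad A_2x=(-x_2,\ x_1/\kappa).
$$
Let $z:=\log(1/(2\epsilon))$, and define $k$ by $\epsilon N(k)=\sqrt2\delta$. Then $k+1\le\kappa^2/70$.

First, for $x=(1,2)$ and $x=(2,1)$, set
$$
b_i:=zx_i+|A_ix|\big(k+5/\kappa+\log(3/x_i)\big).
$$
The contribution of $\xi_2$ to $Y_i$ is less than $5/\kappa$, and $x_i\le|A_ix|$. So $\mathbb P[Y_i>-t]\le\epsilon e^{t-k}x_i/3$ for $t\in[0,k]$. This gives $H\ge\epsilon N(k)$, and both points are feasible.

Second, their sum has $x=(3,3)$. Since $\frac13\log\frac{27}4<0.64$, it satisfies $b_i\le3(z+w)$, where
$$
w:=(1+2/\kappa^2)(k+5/\kappa+0.64).
$$
At this point, for $t\ge0$,
$$
\mathbb P[Y>-t]\ge\mathbb P\big[|\xi_1|>z+w+3/\kappa-t\big]\ge\epsilon\min\{1,\,2e^{t-w-3/\kappa}\}.
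$$
Our bounds on $\kappa$ and $k$ give $w+3/\kappa<k+\log2$, so $H<\epsilon N(k)$. Thus the cone $\mathcal Z$ is not closed under addition. ∎

### B. A one-dimensional inequality

The next lemma bounds the contribution of a single line to $\ddot h$. In the application, $t$ is the slope of $Y$ along that line.

**Lemma 4.** *Let $g$ be a log-concave density on $\mathbb R$ with distribution function $F$ and standard deviation $\sigma$. Let $r_0<r_1$ be continuity points of $g$, with $F(r_0)=1-p>1/8$. On $[r_0,r_1]$, let $t,e$ be smooth, with $0<t\le1$, $t'\ge0$ and $\int t=s$. Let $K,D$ be continuous, with $0\le D\le D_*$ and*
$$
K\ge2Ue'-U^2t'-2D|U|\qquad\text{for all }U\in\mathbb R. \tag{14}
$$
*For $\theta\in\mathbb R$, put $a:=\int|e+\theta|g$ and*
$$
Q:=\frac{g(e+\theta)^2}{t}\Big|_{r_0}-\frac{ge^2}{t}\Big|_{r_1}+\int Kg ,
$$
*where integrals are over $[r_0,r_1]$. Then, for every $\gamma\ge0$,*
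$$
Q\ge2\int(\gamma+D)|e+\theta|g-C\sigma\int D^2g-Cp\sigma\Big(\gamma^2+\frac{\theta^2+a^2}{s^2}+\frac{D_*^2\sigma}s\Big).
$$

*Proof.* By convolution with a narrow Gaussian, assume that $g$ is smooth and positive. Put $S:=1-F$ and $\ell:=r_1-r_0\ge s$. The inequality $g\ge c\min(F,S)/\sigma$ from [14] gives
$$
S/g\le C\sigma\ \text{ on }\{F\ge1/8\},\qquad S(r_0+r)\le p\exp(-cr/\sigma)\ \text{ for }r\ge0. \tag{15}
$$

First, we choose a multiplier. Let $\varphi:=\gamma+D$ and
$$
T(r):=\int_r^{r_1}\varphi\operatorname{sgn}(e+\theta)\,g,\qquad j:=\frac{ge}{tF}\Big|_{r_1},\qquad I:=jF+T .
$$
Use (14) with $U=I/g$, and use $g(e+\theta)^2/t\ge2I(e+\theta)-I^2t/g$ at $r_0$. After integration by parts, the terms at $r_1$ cancel, leaving
$$
Q\ge2I(r_0)\theta-2\int I'e-2\int D|I|+\int t\,(I^2/g)' .
$$
The first two terms equal
$$
2\int\varphi|e+\theta|g+2j\Big(F(r_1)\theta-\int(e+\theta)g\Big).
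$$
Let $k:=(1/g)'+1/F$, which is nonnegative because $F$ is log-concave. Then
$$
(I^2/g)'\ge kI^2+j^2F-T^2/F-2\varphi|I|,\qquad I^2\ge j^2F^2/2-T^2 .
$$
With $\Lambda:=\int t(1+k)$, we obtain
$$
\begin{aligned}
Q\ge{}&2\int\varphi|e+\theta|g+c\Lambda j^2-2|j|\big(|\theta|+a+\gamma s+2D_*\ell\big)\\
&-\int\big[(k+1/F)T^2+4\varphi|T|\big].
\end{aligned}\tag{16}
$$

Second, we bound the last integral. Integration by parts gives $\int T^2(1/g)'\le2\int\varphi|T|$, so it is at most $C\int(T^2+\varphi|T|)$. Hardy's inequality in the variable $S$ gives $\int(T/S)^2g\le4\int\varphi^2g$. By (15) and Cauchy–Schwarz, the integral is at most
$$
C\sigma\int\varphi^2g\le Cp\sigma\gamma^2+C\sigma\int D^2g .
$$

Third, we bound $\Lambda$. Let $F(r_*)=1/8$, so that $g(r_*)\ge c/\sigma$. Since $-g'/g$ is nondecreasing, $g(r_*)-g(r)\le(-g'/g)^+(r)$ for $r\ge r_*$. Hence
$$
\frac c{\sigma g}\le1+\big((1/g)'\big)^+\le1+k\qquad\text{on }[r_*,\infty),
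$$
and the middle expression is nondecreasing. By (15), $g\le4p\exp(-c\ell/\sigma)/\ell$ somewhere in $[r_0+\ell/4,\,r_0+\ell/2]$. The second half of $[r_0,r_1]$ carries at least half of $\int t$. Therefore
$$
\Lambda\ge\frac{c\,s\ell\exp(c\ell/\sigma)}{p\sigma}.
$$
Minimizing (16) over $j$, and using $\ell\ge s$ and $\ell\exp(-c\ell/\sigma)\le C\sigma$, completes the proof. ∎

### C. The critical radius

Let $\psi^2$ be the supremum of the variances of 1-Lipschitz functions under $\mathbb P$. Isotropy gives $1\le\psi^2\le m$. The smoothing in Section II does not increase $\psi$, since the new value of $\psi^2$ is at most $(\psi^2+\eta^2)/(1+\eta^2)$.

We use Theorems 1.4 and 1.5 of [8] in the following form. Let $\mathbb P$ have a smooth positive log-concave density. Let $\phi$ vanish nowhere, with $\mathbb E\phi=0$ and $\mathbb E(1+|\xi|)|\phi|<\infty$. Then $\mathbb P$ is a mixture of log-concave probability measures on intervals of lines, called *needles*, on almost all of which $\phi$ has mean zero. Moreover, one 1-Lipschitz function is an arclength parameter on almost every needle. By the law of total variance, the needle variances $\sigma^2$ have average at most $\psi^2$.

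**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumption 1, $\mathcal Z$ is convex whenever $\delta\ge C_0\kappa^2\psi\epsilon$.*

*Proof. Step 1: smoothing.* Redefine $Y:=\eta\log\sum_i\exp(Y_i/\eta)$, which is convex and 1-Lipschitz in $\xi$. In $h$, replace $Y$ by $Y-\omega$, where $\omega$ is independent of $\xi$ and has a smooth density that is positive exactly on $(-\eta,0)$. Then $h$ has the regularity required in Lemma 1. It suffices to check $\ddot h\ge0$ for all sufficiently small $\eta$.

Let $\mathcal R:=\{\omega-s<Y<\omega\}$. At an active point with $\dot h=0$,
$$
\mathbb P[Y>\omega-s]=\epsilon,\qquad\mathbb E[\omega-Y;\mathcal R]=\delta,\qquad\mathbb E[e;\mathcal R]=0. \tag{17}
$$
In particular, $s\ge\delta/\epsilon\ge C_0\kappa^2\psi$. Each $Y_i$ has density at most $1$ [10], so for small $\eta$,
$$
\mathbb P[Y>-s-\eta]\le\epsilon+q\eta(1+\log q)\le4\epsilon/3. \tag{18}
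$$

*Step 2: derivatives of $Y$.* Let $N_i:=|A_ix|$, $d_i:=\dot N_i/N_i$ and $\nu_i:=\ddot N_i/N_i$. Then
$$
\ddot Y_i=-2d_i\dot Y_i-\nu_iY_i,\qquad|\nabla_\xi\dot Y_i|^2=\nu_i .
$$
If $\sigma_1\ge\sigma_2$ are the singular values of $A_i$ on $\operatorname{span}(x,v)$, then $\sqrt{\nu_i}=\sigma_1\sigma_2/N_i^2$. It follows that $\kappa^{-2}\le\nu_i\le\kappa^2$ and $|d_i|\le\kappa\min(1,\sqrt{\nu_i})$.

In this step, take averages $\langle\cdot\rangle$, variances and covariances over $i$, with weights proportional to $\exp(Y_i/\eta)$. Put
$$
\nu:=\langle\nu_i\rangle,\qquad D:=\sqrt\nu+\langle d_i^2\rangle^{1/2}\le2\kappa\min(1,\sqrt\nu),\qquad K:=\eta^{-1}\operatorname{Var}(\dot Y_i-\eta d_i).
$$
Differentiation gives $\ddot Y=K-2\langle d_i\rangle e-\langle\nu_iY_i\rangle-\eta\operatorname{Var}(d_i)$. Since $Y_i\le Y$ and $\omega<0$,
$$
\ddot Y\ge K-2D|e|+\nu(\omega-Y)-\eta\kappa^2. \tag{19}
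$$
For a vector $U$, we have
$$
\partial_U^2Y=\eta^{-1}\operatorname{Var}(\partial_UY_i),\qquad\partial_Ue=\langle\partial_U\dot Y_i\rangle+\eta^{-1}\operatorname{Cov}(\dot Y_i,\partial_UY_i).
$$
Expanding $\operatorname{Var}(\dot Y_i-\eta d_i-\partial_UY_i)\ge0$ gives $K\ge2\partial_Ue-\partial_U^2Y-2D|U|$. Thus (14) holds on every line, with $t=Y'$.

*Step 3: localization.* Write $[\varphi](r)$ for the density at $r$ of the measure $B\mapsto\mathbb E_\xi[\varphi;Y\in B]$. Define
$$
Q(\omega):=[(e+\theta)^2](\omega-s)-[e^2](\omega)+\mathbb E_\xi[K;\mathcal R],\qquad a(\omega):=\mathbb E_\xi[|e+\theta|;\mathcal R].
$$
Then $\ddot h=\mathbb EQ(\omega)+\mathbb E[\ddot Y-K;\mathcal R]$. We claim that, for an absolute constant $C_1$, almost every $\omega$ and all $\gamma\ge0$,
$$
\begin{aligned}
Q(\omega)\ge{}&2\gamma a(\omega)+\mathbb E_\xi\big[2D|e+\theta|-C_1\psi D^2;\mathcal R\big]\\
&-C_1\epsilon\psi\Big(\gamma^2+\frac{\theta^2+a(\omega)^2}{s^2}+\frac{\kappa^2\psi}s\Big).
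\end{aligned}\tag{20}
$$

Fix rationals $\omega'<\omega''$ in $(-\eta,0)$, and let $\mathcal R':=\{\omega'-s<Y<\omega''\}$. Put
$$
\phi_1:=\mathbf 1_{\{Y>\omega'-s\}},\qquad\phi_2:=|e+\theta|\mathbf 1_{\mathcal R'},\qquad\phi_3:=D^2\mathbf 1_{\mathcal R'},
$$
replacing by $\phi_1$ any of these that vanishes almost surely. By (18), $\pi:=\mathbb E\phi_1\le4\epsilon/3<2/3$. Decompose $\mathbb P$ into needles using
$$
\phi:=\sum_{j=1}^3\frac{\phi_j}{\mathbb E\phi_j}-\frac{3(1-\phi_1)}{1-\pi}.
$$
On almost every needle, the mean of $\phi_j$ is at most $9\,\mathbb E\phi_j$, and $\{Y\le\omega'-s\}$ has mass at least $1/7$.

Let $\omega\in(\omega',\omega'')$. By convexity of $Y$, the line containing a needle meets $\mathcal R$ in at most two intervals. Orient each so that $Y$ increases. For almost every $\omega$, Lemma 4 applies to them with $D_*=2\kappa$ and $p\le9\pi$. By change of variables and Fubini's theorem, the sum of their quantities $Q$ averages over the needles to $Q(\omega)$.

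Since $\sigma$ and $\sigma^2$ average to at most $\psi$ and $\psi^2$, we obtain (20) with $\mathcal R'$ in place of $\mathcal R$ in the negative terms. There are countably many pairs $(\omega',\omega'')$, and level sets of $Y$ are null. Letting $\omega',\omega''\to\omega$ proves (20).

Averaging (15) over the same needles also gives
$$
\mathbb P[Y>\omega-s/2]\le C\epsilon\psi/s. \tag{21}
$$

*Step 4: conclusion.* For large $C_0$, (17) and (21) give $\epsilon/2\le\mathbb P[\mathcal R]\le\epsilon$. Let $\bar a^2:=\mathbb E\,a(\omega)^2$. The last identity in (17) implies $|\theta|\le2\bar a/\epsilon$.

Choose $\gamma=a(\omega)/(C_1\epsilon\psi)$ in (20). The terms containing $\gamma$ then contribute $\bar a^2/(C_1\epsilon\psi)$ on average. Half of this absorbs $C_1\epsilon\psi(\theta^2+\bar a^2)/s^2$, because $s\ge C_0\psi$. The other half absorbs the integral over $\mathcal R$ of the last term in
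$$
2D|e|\le2D|e+\theta|+8C_1\psi D^2+\frac{\theta^2}{8C_1\psi}.
$$
Combining with (19),
$$
\ddot h\ge\mathbb E\big[\nu(\omega-Y)-C\psi D^2;\mathcal R\big]-C\kappa^2\epsilon\psi^2/s-\eta\kappa^2 .
$$
Where $\omega-Y\ge s/2$, we have $C\psi D^2\le4C\psi\kappa^2\nu\le\nu(\omega-Y)/2$. Elsewhere, we use $D\le2\kappa$ and (21). Finally, (17), $\nu\ge\kappa^{-2}$ and $s\ge\delta/\epsilon$ give
$$
\ddot h\ge\frac{\delta}{2\kappa^2}-\frac{C\kappa^2\psi^2\epsilon^2}{\delta}-\eta\kappa^2 .
$$
This is nonnegative when $C_0$ is large and $\eta$ is small. ∎

**Corollary 1.** *Let $\delta^*(\epsilon,\kappa)$ be the critical radius over all instances satisfying Assumption 1, in all dimensions and with any number of rows. Then $\delta^*(\epsilon,\kappa)\le C\kappa^2\epsilon$. If $\kappa\ge400$ or $\epsilon$ is below an absolute constant, then also $\delta^*(\epsilon,\kappa)\ge c\kappa^2\epsilon$.*

*Proof.* The KLS theorem [9, Theorem 1.1] bounds the Poincaré constant of every isotropic log-concave measure by an absolute constant. Hence $\psi\le C$, and Theorem 2 gives the upper bound. The lower bound follows from Proposition 2 if $\kappa\ge400$, and from Proposition 1 otherwise. ∎

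For bounded $q$, the result of [9] is not needed. Along a segment, the constraint depends only on a projection of $\xi$ of dimension at most $2q$, for which $\psi^2\le2q$. In particular, for two-sided constraints with arbitrary log-concave centers and small $\epsilon$, the critical radius lies between $0.718\,\epsilon$ and $2C_0\epsilon$. The lower bound comes from adding a distant second side to the example in setting (I).
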